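\documentclass[twocolumn]{autart}

\usepackage{mathtools}
\usepackage{amssymb,amsfonts}
\newtheorem{assu}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Distributed Omniscient Observers Without Communication Links: Design and Performance Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distributed omniscient observer gives every agent an estimate of all agents' states, while each agent follows a bounded command unknown to the others. Existing designs rely on a communication network. We show that linear agents can do without one if they share a clock, know the agent models and their own indices, and have any positive actuator margin. Each agent measures one sum of relative outputs, anchor agents also measure their own outputs, and messages are carried by brief departures from the commanded trajectories. Without noise, we give necessary and sufficient conditions for the estimation errors and the departures to converge to zero. Under measurement noise with a known, sufficiently small bound $\epsilon$, we consider $N$ identical detectable agents that are not asymptotically stable and have smallest relative degree $r$. On a strongly connected graph with unit weights and at least one anchor, the worst-case asymptotic output error, departures included, can be made $O((\kappa+N^r)\epsilon)$, where $\kappa\epsilon$ is the order of the best centralized error. This order is optimal if some agent has a bounded number of neighbors. On the complete graph the optimal order is $N^{r-1/2}\epsilon$. On a $D$-dimensional periodic lattice with one anchor, the agents can match a central observer up to a factor independent of $N$ if and only if $rD\le2$.
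\end{abstract}

\end{frontmatter}

\section{Introduction}

Many cooperative tasks in multi-agent systems (MAS) become simple once every agent knows the state of the whole group. Engineered swarms obtain such knowledge by radio. Animals often obtain what they need by watching one another, and some of them, such as dancing honeybees, move in order to be watched.

Distributed observers spread state information over a communication graph \cite{Park2017,Wang2018}, and recent designs allow each node to be ignorant of some inputs \cite{Zhao2026}. Cao and Yin \cite{Cao2026} developed distributed omniscient observers, with which every agent tracks all agents from mostly relative measurements, although the inputs of the others are unknown and persistent. Each agent continuously transmits an estimate of the entire global state. Their paper closes with two concerns: this load grows with the number of agents, and the accuracy under measurement noise remains to be improved.

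One example in \cite{Cao2026} lets leaders announce targets by circling like honeybees. The followers, however, learn of this motion through the communication network. It is natural to ask whether the motion alone could supply the global view, and how much accuracy would then be lost.

Signaling through a plant is an old idea in decentralized control \cite{Witsenhausen1968,Sandell1974,Kobayashi1978}, and it was related to network coding in \cite{ParkSahai2013}. The robots of \cite{Dieudonne2009} exchange messages by moving, but each of them sees the exact positions of all the others. The cost of implicit communication between two parties in linear quadratic Gaussian control is studied in \cite{Chen2025,Chen2026}. In the present problem, an agent sees only a noisy superposition of its neighbors, and those neighbors must keep following arbitrary commands while they relay information. To our knowledge, neither the solvability nor the attainable accuracy of this problem has been determined.

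This paper treats agents that have a common clock, know the agent models and their own indices, and have an arbitrarily small actuator margin. The contributions are as follows.
\begin{itemize}
\item Without noise, heterogeneous agents can become exactly omniscient, with vanishing departures from their commands, if and only if the sensing graph is strongly connected, no agent has a zero transfer function, and the MAS is detectable (Theorem~\ref{thmexact}).
\item Under small noise of known bound $\epsilon$, identical agents satisfying Assumptions~\ref{assagent} and \ref{assgraph} can achieve an output error $O((\kappa+N^r)\epsilon)$, against a centralized optimum of order $\kappa\epsilon$. Their outputs depart from the commanded ones by only $O(\epsilon)$. No protocol has a better order if the smallest in-degree is bounded (Theorem~\ref{thmnoise}).
\item Under the same assumptions, the optimal order on the complete graph is $N^{r-1/2}\epsilon$ (Theorem~\ref{thmcomplete}).
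\end{itemize}
The designs of Theorems~\ref{thmexact} and \ref{thmnoise} need neither the neighbors' inputs nor prior knowledge of the graph. Unlike the observers of \cite{Cao2026}, they act on the agents' inputs and use a clock and a bound on the commands.

Several tools are borrowed. These are network coding over additive channels \cite{ADT2011} with the projection argument of \cite{Haeupler2011}, predictive and zooming quantizers \cite{Tatikonda2004,Brockett2000}, optimal recovery \cite{Micchelli1977}, metric entropy \cite{Kolmogorov1959}, reconstruction from noisy random sums \cite{Dinur2003}, and dependence balance \cite{Hekstra1989,Kramer2006}.

\subsection*{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm. The symbols ${\rm diag}$ and ${\rm col}$ form block-diagonal and stacked matrices. Mutual information, in nats, is written $\mathsf I(\cdot\,;\cdot)$. For identical agents, a \emph{constant} is a positive number that depends only on the data $(A,B,C,\bar u,\delta)$ introduced below. In particular, it does not depend on $N$, $\epsilon$, or the graph. The letter $c$ denotes a constant that may change from line to line. We write $f\lesssim g$ for $f\le cg$, and $f\asymp g$ if also $g\lesssim f$.

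\section{Problem Formulation}

\subsection{Sensing Graph}
The agents are indexed by $\mathcal N=\{1,\dots,N\}$, $N\ge2$, and obey
\begin{equation}\label{agents}
\dot x_i=A_ix_i+B_iv_i,\quad y_i=C_ix_i\in\mathbb R^p,
\end{equation}
with $B_i\ne0$. A directed graph $\mathcal G$ has an edge from $j$ to $i\neq j$, of weight $a_{ij}>0$, when agent $i$ senses agent $j$. Otherwise $a_{ij}=0$. Its Laplacian is $\mathcal L=[l_{ij}]$. Agent $i$ measures the single vector $\sum_ja_{ij}(y_i-y_j)$. The agents in a set $\mathcal R$, called anchors, also measure their own outputs.

Let $H$ be $\mathcal L$ with the $i$th row of the identity appended for each $i\in\mathcal R$. The measurements are then
\begin{equation}\label{meas}
\zeta_\mu=\sum\nolimits_jH_{\mu j}y_j+\nu_\mu,\quad \|\nu_\mu(t)\|\le\epsilon\ \ \forall t.
\end{equation}
Each row $\mu$ is available to one agent, its \emph{owner}, and row $i\le N$ is owned by agent $i$. Nothing else passes between the agents.

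\subsection{Protocols}
Agent $i$ has a measurable \emph{command} $u_i$ with $\|u_i(t)\|\le\bar u$, which it alone learns, in real time. The commanded trajectory is given by
\begin{equation*}
\dot x_i^\circ=A_ix_i^\circ+B_iu_i,\quad x_i^\circ(0)=x_i(0).
\end{equation*}
The applied input may differ from the command, but must always satisfy
\begin{equation}\label{margin}
\|v_i(t)\|\le(1+\delta)\bar u
\end{equation}
for a given margin $\delta\in(0,1]$. The initial state $x(0)$, where $x={\rm col}(x_i)_{i=1}^N$, is arbitrary and unknown.

A \emph{protocol} assigns to each agent a deterministic causal map from its command and measurements to $v_i$ and an estimate $\hat x_i={\rm col}(\hat x_{ij})_{j=1}^N$ of $x$. The map may be nonlinear, time-varying, and of unlimited memory. We require only well-posedness: for all initial states, commands, and locally bounded noises, the closed loop has a unique solution, which is causal and measurable in these data. The same must hold when the measurements of some agents are replaced by prescribed signals. A solution whose noise satisfies \eqref{meas} is called a \emph{run}.

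All agents know $N$, the models \eqref{agents}, $\bar u$, $\delta$, $\epsilon$, their own indices, and the time $t$. The impossibility results below hold even if they also know $H$.

\section{Distributed Omniscient Observer Design}

\subsection{Signaling Through Motion}\label{secbeat}
A receiver must separate a signal from the free responses and the commands of all its neighbors. The sender must then undo the effect of the signal. One kernel serves both purposes.

\begin{lemma}\label{lemkernel}
For every square matrix $A$ there is $K\ge1$ such that, for each $\ell\in(0,1]$, some continuous scalar function $\Phi_\ell$ on $[-\ell,2\ell]\times[0,\ell]$ satisfies $|\Phi_\ell|\le K/\ell$ and
\begin{equation*}
e^{\pm As}=\int_0^\ell\Phi_\ell(s,\sigma)e^{\pm A\sigma}d\sigma,\quad s\in[-\ell,2\ell].
\end{equation*}
\end{lemma}

We apply the lemma to ${\rm diag}(A_i)_{i=1}^N$. If the agents are identical, we apply it to their common matrix, so that $K$ does not depend on $N$.

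Fix unit vectors $g_i$. A \emph{beat} is a time interval of length $h\le1$ shared by all agents, and we measure time from its start. Let $\tau=\delta h/(8K)$. Agent $i$ selects a symbol $m_i\in[-1,1]$ and applies
\begin{equation}\label{beat}
v_i(t)=\begin{cases}
0,&0\le t<\tau\\
m_i\bar ug_i,&\tau\le t<2\tau\\
u_i(t),&2\tau\le t<h/2\\
u_i(t)+\tilde u_i(t),&h/2\le t<h,
\end{cases}
\end{equation}
where
\begin{equation*}
\tilde u_i(t)=\int_0^{2\tau}\Phi_{h/2}\big(s-\tfrac h2,t-\tfrac h2\big)\big(u_i(s)-v_i(s)\big)ds.
\end{equation*}
Thus the agent coasts, gives a short kick, and later catches up. It also computes the \emph{reading}
\begin{equation*}
\hat\zeta_i=\zeta_i(2\tau)-\int_0^\tau\Phi_\tau(2\tau,\sigma)\zeta_i(\sigma)d\sigma.
\end{equation*}
Outside beats, $v_i=u_i$.

\begin{lemma}\label{lembeat}
The input \eqref{beat} satisfies \eqref{margin}. If $x_i=x_i^\circ$ at the start of a beat, then the same holds at its end, and for any matrix $S$,
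\begin{equation}\label{departure}
\|S(x_i-x_i^\circ)\|\le2\bar u\int_0^h\|Se^{A_i\sigma}B_i\|d\sigma
\end{equation}
during the beat. Moreover,
\begin{equation}\label{reading}
\Big\|\hat\zeta_i-\sum\nolimits_jl_{ij}m_j\phi_j(\tau)\Big\|\le(K+1)\epsilon,
\end{equation}
where $\phi_j(\tau)=\bar uC_j\int_0^\tau e^{A_j\sigma}B_jg_j\,d\sigma$.
\end{lemma}

Both lemmas are proved in Section~\ref{pfbeat}. In the designs below, symbols depend only on data from before the beat, and a default is used if a reading cannot be decoded. The resulting protocols are therefore well posed.

\subsection{Design for Heterogeneous Multi-Agent Systems}\label{sechet}
Let $\epsilon=0$. A protocol is \emph{exact} if, in every run, $x-x^\circ\to0$ and $\hat x_i-x\to0$ for all $i$. Put
\begin{equation*}
\mathbf A={\rm diag}(A_i)_{i=1}^N,\quad \mathbf C=(H\otimes I_p)\,{\rm diag}(C_i)_{i=1}^N.
\end{equation*}
Suppose that
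\begin{enumerate}
\item[(C1)] $\mathcal G$ is strongly connected;
\item[(C2)] $C_j(sI-A_j)^{-1}B_j\not\equiv0$ for all $j$;
\item[(C3)] $(\mathbf A,\mathbf C)$ is detectable.
\end{enumerate}
By (C2) and analyticity, $g_j$ and $h_0$ can be chosen so that $\phi_j(\tau)\ne0$ in all beats of length at most $h_0$.

If only agent $j$ uses a nonzero symbol, agent $i\ne j$ reads $-a_{ij}m_j\phi_j(\tau)$. The agents first take turns sending the symbol $1$, and each learns its own weights. Afterwards a real number $s$ can be sent as $\tanh s$. To \emph{flood} a table of fixed size, the agents take turns sending all its entries, each with a flag that says whether the entry is known. By (C1), $N-1$ such sweeps complete every table.

The agents flood $H$ and, by (C3), select the same gain $\mathbf L$ with $\mathbf A+\mathbf{LC}$ Hurwitz. Agent $j$ then runs
\begin{equation}\label{share}
\dot z_j=(\mathbf A+\mathbf{LC})z_j+\mathbf B_jv_j-\sum\nolimits_{\mu}\mathbf L_\mu\zeta_\mu,
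\end{equation}
where $\mu$ ranges over its own rows, and $\mathbf B_j$, $\mathbf L_\mu$ are block columns of ${\rm diag}(B_i)_{i=1}^N$ and $\mathbf L$. The remaining time is divided into intervals $[t_k,t_{k+1})$, $k\ge1$. The $k$th interval consists of one flood of the vectors $z_j(t_k)$, with beats of length $h_0/k$. Every agent outputs
\begin{equation}\label{esthet}
\hat x_i(t)=e^{\mathbf A(t-t_k)}\sum\nolimits_jz_j(t_k),\quad t\in[t_{k+1},t_{k+2}),
\end{equation}
and $\hat x_i=0$ before $t_2$.

\begin{thm}\label{thmexact}
Consider MAS \eqref{agents} with arbitrary nonnegative weights, $\epsilon=0$, and any $\delta\in(0,1]$. An exact protocol exists if and only if (C1)--(C3) hold. In that case the above protocol is exact, and it uses no prior knowledge of $H$. Moreover, $\sup_t\|x(t)-x^\circ(t)\|$ tends to zero with $h_0$, uniformly over all runs.
\end{thm}
Section~\ref{pfexact} contains the proof. This protocol relies on exact readings and ever shorter beats. The next design uses finitely many symbols and beats of fixed length.

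\subsection{Design for Homogeneous Multi-Agent Systems}\label{sechom}
From now on $\epsilon>0$, unless stated otherwise.

\begin{assu}\label{assagent}
All agents have the same model $(A,B,C)$ of order $n$. The pair $(A,C)$ is detectable, $A$ is not Hurwitz, and $CA^{r-1}B\ne0$ for some smallest integer $r\ge1$.
\end{assu}
\begin{assu}\label{assgraph}
Graph $\mathcal G$ is strongly connected, $a_{ij}\in\{0,1\}$, and $\mathcal R\ne\emptyset$.
\end{assu}

Let $d_i=l_{ii}$ and $d=\min_id_i$. Since $H$ has full column rank,
\begin{equation}\label{kappa}
\kappa=\max\{\|\xi\|_\infty:\ \|H\xi\|_\infty\le1\}
\end{equation}
is finite. The all-ones vector shows that $\kappa\ge1$. Extending each functional $H\xi\mapsto\xi_j$ by the Hahn--Banach theorem gives a left inverse $H^\dagger$ of $H$ whose absolute row sums are at most $\kappa$.

To treat output and state errors together, let $(S,\rho)$ stand for either $(C,r)$ or $(I,1)$. The cost of a protocol is
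\begin{multline*}
J_S=\sup_{\rm runs}\,\limsup_{t\to\infty}\,\max_{i,j}\big(\|S(\hat x_{ij}-x_j)\|\\
+\|S(x_j-x_j^\circ)\|\big).
\end{multline*}
The second term prevents the agents from simplifying the task by ignoring their commands. Let $J_S^*$ be the infimum over all protocols. Let $J_S^{\rm c}$ be the corresponding infimum over central observers, which receive all commands and measurements while $v=u$.

Take all $g_i$ equal to a unit vector $g$ with $CA^{r-1}Bg\ne0$, and write $\phi=\phi_j$. Taylor expansion gives
\begin{subequations}
\begin{align}
\int_0^T\|Se^{A\sigma}B\|d\sigma&\lesssim T^\rho,\quad T\le3,\label{tayup}\\
\Big\|S\int_0^Te^{A\sigma}Bg\,d\sigma\Big\|&\gtrsim T^\rho,\quad T\le c.\label{taylow}
\end{align}
\end{subequations}
For small $\epsilon$ there is thus a length $h\asymp\epsilon^{1/r}$ with $\|\phi(\tau)\|>2(K+1)\epsilon$. Call a beat \emph{standard} if it has this length and all symbols are $0$ or $1$. By \eqref{reading}, a standard beat gives agent $i$ the integer $\sum_jl_{ij}m_j$ without error. As in Section~\ref{sechet}, the agents learn $H$ in finitely many standard beats. We move the time origin to the end of this phase.

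A \emph{gossip} is a sequence of beats after which every agent knows one bit of every agent. It can be made fast by letting all agents signal at once.

\begin{lemma}\label{lemgossip}
Under Assumption~\ref{assgraph}, agents that know $H$ can complete a gossip in $5N$ standard beats.
\end{lemma}

The commands are described with the help of the reachable set
\begin{equation*}
\mathcal B_T=\Big\{\int_0^Te^{A\sigma}Bw(\sigma)d\sigma:\ \|w(\sigma)\|\le1\Big\}.
\end{equation*}

\begin{lemma}\label{lemquant}
There is a constant integer $b$ such that the following hold for all $T\in(0,1]$.
\begin{enumerate}
\item[(a)] $e^{As}\mathcal B_T\subseteq K\mathcal B_T$ for $0\le s\le T$.
\item[(b)] For $a\ge1$, at most $(2a+1)^n$ translates of $\mathcal B_T$ cover $a\mathcal B_T$.
\item[(c)] For $a>0$ there is a set of at most $2^b$ vectors with this property. Given $w$ with $\|w(t)\|\le a$, one can pick $q_1,q_2,\dots$ from the set, with $q_l$ determined by $w$ on $[0,lT)$, so that
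\begin{equation*}
e(t)=\int_0^te^{A(t-\sigma)}Bw(\sigma)d\sigma-\sum_{0<lT\le t}e^{A(t-lT)}q_l
\end{equation*}
lies in $a\mathcal B_T$ at the times $lT$, and in $a(K+1)\mathcal B_T$ at all times.
\end{enumerate}
\end{lemma}

Suppose that a gossip takes time at most $T_g$. Divide time into \emph{frames} of length
\begin{equation*}
T=1/\big\lfloor1/((b+2)T_g)\big\rfloor.
\end{equation*}
Each frame holds $b$ fast gossips, one slow gossip, and a local slot of length $T_g$ filled with standard beats. Integer times are frame boundaries, and $x=x^\circ$ at every frame boundary. The protocol has four parts.

\textbf{Command Description:} Agent $j$ applies Lemma~\ref{lemquant}(c) to $u_j$, with $a=\bar u$, and obtains $q_{jl}$ and $e_j$. The fast gossips deliver $q_{jl}$ to all agents by time $(l+1)T$. The signal $w_j=x_j^\circ-e_j$ evolves freely except for these jumps. For integers $k\ge1$,
\begin{equation}\label{wrec}
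w_j(k)=e^Aw_j(k-1)+p_j(k),
\end{equation}
where $p_j(k)=\sum_{k-1<lT\le k}e^{A(k-lT)}q_{jl}$ is known to all by time $k+1$.

\textbf{Local Filtering:} Fix $L$ with $F=A+LC$ Hurwitz. Agent $j$ and the owner of row $\mu$ run, from zero initial values,
\begin{equation}\label{filters}
\dot\alpha_j=F\alpha_j+Bv_j,\qquad\dot\beta_\mu=F\beta_\mu-L\zeta_\mu.
\end{equation}
The vector $\alpha_j(k)-e_j(k)$ is bounded by a constant. Agent $j$ rounds it, with error at most $\epsilon/N$, to a vector $\psi_j(k)$ in a common fixed-point binary format. In the local slots of $[k,k+1)$, all agents send their digits simultaneously. As $\psi_j(k)$ is affine in its digits, agent $i$ obtains $\sum_jl_{ij}\psi_j(k)$. The owner of row $\mu$ can therefore form
\begin{equation*}
s_\mu(k)=\beta_\mu(k)+\sum\nolimits_jH_{\mu j}\psi_j(k).
\end{equation*}

\textbf{Global Correction:} All agents keep copies of a value $\hat s_\mu(k)$ and of a range $R_k$ for each row. Let $\Lambda=\max\{1,\|e^A\|\}$, and let $\Gamma\asymp\epsilon$ be as specified in Section~\ref{pferror}. Starting from $\hat s_\mu(0)=0$ and $R_1=2\Gamma$, put
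\begin{align*}
\tilde s_\mu(k)&=e^A\hat s_\mu(k-1)+\sum\nolimits_jH_{\mu j}p_j(k),\\
\iota_k&=s_\mu(k)-\tilde s_\mu(k).
\end{align*}
The owner uses the slow gossips of $[k+1,k+2)$ as follows.
\begin{itemize}
\item If $\|\iota_k\|\le R_k$, it sends a constant number of bits that describe some $\hat\iota_k$ within $R_k/(4\Lambda)$ of $\iota_k$. Then $\hat s_\mu(k)=\tilde s_\mu(k)+\hat\iota_k$ and $R_{k+1}=\max\{R_k/2,2\Gamma\}$.
\item Otherwise it reports an overflow. Then $\hat s_\mu(k)=\tilde s_\mu(k)$ and $R_{k+1}=2\Lambda R_k$.
\end{itemize}

\textbf{State Estimate:} For $t\in[k+2,k+3)$, let $t'=(\lfloor t/T\rfloor-1)T$ and $\hat w_j(k)=\sum_\mu H^\dagger_{j\mu}\hat s_\mu(k)$. Every agent outputs
\begin{equation}\label{esthom}
\hat x_{ij}(t)=e^{A(t-k)}\hat w_j(k)+\sum_{k<lT\le t'}e^{A(t-lT)}q_{jl}.
\end{equation}
Before $t=3$ the estimates are zero.

\begin{lemma}\label{lemerror}
Under Assumptions~\ref{assagent} and \ref{assgraph}, there is a constant $c$ such that, if $\sqrt Nh\le T_g\le c$, then all transmissions fit into their slots and $J_S\lesssim\kappa\epsilon+T_g^\rho$.
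\end{lemma}
Lemmas~\ref{lemgossip}--\ref{lemerror} are proved in Section~\ref{pferror}. They give the upper bound in the main result.

\begin{thm}\label{thmnoise}
Under Assumptions~\ref{assagent} and \ref{assgraph}, there is a constant $c_0$ such that, whenever $N\epsilon^{1/r}\le c_0$,
\begin{equation}\label{central}
J_C^{\rm c}\asymp J_I^{\rm c}\asymp\kappa\epsilon
\end{equation}
and
\begin{subequations}\label{main}
\begin{gather}
(\kappa+N^r/d)\,\epsilon\lesssim J_C^*\lesssim(\kappa+N^r)\,\epsilon,\label{mainy}\\
\kappa\epsilon+N(\epsilon/d)^{1/r}\lesssim J_I^*\lesssim\kappa\epsilon+N\epsilon^{1/r}.
\end{gather}
\end{subequations}
The above protocol with $T_g=5Nh$ attains both upper bounds without prior knowledge of $H$. At all times it gives all agents the same estimate and keeps
\begin{equation}\label{small}
\|C(x_j-x_j^\circ)\|\lesssim\epsilon,\quad\|x_j-x_j^\circ\|\lesssim\epsilon^{1/r}.
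\end{equation}
\end{thm}
See Section~\ref{pfnoise} for the proof. The bounds match as soon as one agent has a bounded number of neighbors. The absence of links then adds an error of the order of the uncertainty that unknown commands create over a time $N\epsilon^{1/r}$.

\subsection{Further Extension}\label{seccomplete}
On dense graphs the two sides of \eqref{main} differ. The extreme case is the complete graph, where each agent senses only its offset from the centroid, scaled by $N$. There $\kappa\le2$, and \eqref{mainy} places $J_C^*/\epsilon$ between orders $N^{r-1}$ and $N^r$. Neither is the true order.

\begin{thm}\label{thmcomplete}
Let Assumptions~\ref{assagent} and \ref{assgraph} hold with $\mathcal G$ complete. There is a constant $c_1$ such that, whenever $N^{r-1/2}\epsilon\le c_1$,
\begin{equation*}
J_C^*\asymp N^{r-1/2}\epsilon,\qquad J_I^*\asymp\big(N^{r-1/2}\epsilon\big)^{1/r}.
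\end{equation*}
\end{thm}
The proof is given in Section~\ref{pfcomplete}. Kicks that are too short to be seen individually add up to a visible signal, which gains a factor $\sqrt N$. To gain a factor $N$, the agents would have to kick coherently. The lower bound shows that they cannot learn enough about one another to do so.

\section{Application A: Nash Equilibrium Seeking From Observed Actions}

Consider players with $\dot x_i=v_i$ and $y_i=x_i\in\mathbb R^n$. Player $i$ has a private differentiable cost $f_i(x)$ and a nonempty compact convex action set $\Omega_i$. Suppose that $G={\rm col}(\nabla_{x_i}f_i)_{i=1}^N$ is Lipschitz and strongly monotone on $\mathbb R^{nN}$. Fix a step $\gamma>0$ so small that the map $\Psi$ with components
\begin{equation*}
\Psi_i(x)={\rm Proj}_{\Omega_i}\big(x_i-\gamma\nabla_{x_i}f_i(x)\big)
\end{equation*}
is a contraction, with factor $\omega<1$. Its fixed point $x^*$ is the unique Nash equilibrium \cite{Facchinei2003}. As in \cite{Cao2026}, each player evaluates a centralized rule at its own estimate:
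\begin{equation}\label{nash}
u_i={\rm sat}\big(\Psi_i(\hat x_i)-\hat x_{ii}\big),
\end{equation}
where ${\rm sat}$ is the projection onto the ball of radius $\bar u$.

\begin{thm}\label{thmnash}
Let Assumption~\ref{assgraph} hold. Use \eqref{nash} with the protocol of Theorem~\ref{thmexact} if $\epsilon=0$, and with that of Theorem~\ref{thmnoise} if $0<N\epsilon\le c_0$. Let $J_I$ be the cost of the protocol, so that $J_I\lesssim(\kappa+N)\epsilon$. If $\bar u>3J_I+\max_i{\rm diam}\,\Omega_i$, then
\begin{equation*}
\limsup_{t\to\infty}\|x(t)-x^*\|\le\frac{3\sqrt N\,J_I}{1-\omega}.
\end{equation*}
\end{thm}
The proof is in Section~\ref{pfnash}. In particular, without noise the players converge to the equilibrium by observing actions alone, even if every cost depends on every action.

\section{Application B: Capabilities of Artificial Swarms That Signal by Motion}

\subsection{When Communication Links Improve Accuracy}
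Theorem~\ref{thmnoise} compares a swarm without links with an observer that receives all data instantly.

\begin{cor}\label{corlattice}
In the setting of Theorem~\ref{thmnoise}, let there be one anchor, and let $\mathcal G$ be undirected.
\begin{enumerate}
\item[(a)] If $\mathcal G$ is the periodic lattice $(\mathbb Z/\ell\mathbb Z)^D$, $\ell\ge3$, then
\begin{equation*}
J_C^*/J_C^{\rm c}\asymp1+N^{r-2/D},
\end{equation*}
with constants that also depend on $D$. The ratio is bounded in $N$ if and only if $rD\le2$.
\item[(b)] If $\mathcal G$ is planar and $r=1$, then $J_S^*/J_S^{\rm c}\lesssim\max_id_i$.
\end{enumerate}
\end{cor}
The herding example of \cite{Cao2026} uses single integrators, and the honeybee example uses double integrators. For the former on a planar graph of bounded degree, and the latter on a ring, communication links can improve the position accuracy in this setting by at most a factor independent of $N$.

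\subsection{Size of the Dance and Size of the Swarm}
Two further limits apply to all protocols.

\begin{thm}\label{thmlimits}
Let Assumptions~\ref{assagent} and \ref{assgraph} hold, and let $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] Suppose that agent $i$ does not sense some agent $j\ne i$. A protocol that keeps $\|C(x_k-x_k^\circ)\|\le\epsilon/(3d_i)$, for all $k$ and at all times of all runs, has $J_S\gtrsim1$.
\item[(b)] Suppose that $A$ has an eigenvalue with positive real part. There is a constant $c_2$ such that $J_S^*=\infty$ whenever $N>d+1+c_2(d/\epsilon)^{1/r}$.
\end{enumerate}
\end{thm}
Corollary~\ref{corlattice} and Theorem~\ref{thmlimits} are proved in Section~\ref{pflimits}. For bounded $d$ and $N>d+1$, part (a) shows that the output amplitude in \eqref{small} has the least possible order. For bounded $d$ and small $\epsilon$, part (b) and Theorem~\ref{thmnoise} show that exponentially unstable agents have a critical swarm size of order $\epsilon^{-1/r}$.

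\section{Conclusion}
Relative sensing can replace the communication network of a distributed omniscient observer, provided that the agents share a clock and have some spare actuation. We characterized exact solvability without noise. For identical agents with unit weights and small noise, we found the optimal order of the error when the smallest in-degree is bounded and when the graph is complete.

For other dense graphs, a factor of at most $d$ remains between the bounds. The designs also assume exact models, no process disturbance, and a known noise bound, and they are not meant to recover from a violation of that bound. Removing these restrictions, and the common clock, is left open.

\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lemkernel} and \ref{lembeat}}\label{pfbeat}
\emph{Lemma~\ref{lemkernel}.} Let $\lambda^q+\sum_{k<q}\chi_k\lambda^k$ be the characteristic polynomial of ${\rm diag}(A,-A)$. Every entry of $\sigma\mapsto e^{\pm A\ell\sigma}$ solves
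\begin{equation*}
f^{(q)}+\sum\nolimits_{k<q}\chi_k\ell^{q-k}f^{(k)}=0.
\end{equation*}
Let $\varphi_\ell(\sigma)\in\mathbb R^q$ list the solutions whose initial data are the standard basis vectors. It is continuous in $(\ell,\sigma)\in[0,1]\times[-1,2]$. The Gram matrix $P_\ell=\int_0^1\varphi_\ell\varphi_\ell^\top d\sigma$ is continuous and positive definite for $\ell\in[0,1]$, so its inverse is bounded. The function
\begin{equation*}
\Phi_\ell(s,\sigma)=\ell^{-1}\varphi_\ell(s/\ell)^\top P_\ell^{-1}\varphi_\ell(\sigma/\ell)
\end{equation*}
reproduces every linear combination of the entries of $\varphi_\ell(\cdot/\ell)$, and it has the required bound.

\emph{Lemma~\ref{lembeat}.} We have $\|\tilde u_i\|\le2\tau\cdot(2K/h)\cdot2\bar u=\delta\bar u$. This gives \eqref{margin} and $\|v_i-u_i\|\le2\bar u$, hence \eqref{departure}. By Lemma~\ref{lemkernel} and Fubini's theorem,
\begin{equation*}
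\int_{h/2}^he^{-A_it}B_i\tilde u_i\,dt=\int_0^{2\tau}e^{-A_is}B_i(u_i-v_i)ds.
\end{equation*}
Thus $\int_0^he^{-A_it}B_i(v_i-u_i)dt=0$, that is, $x_i(h)=x_i^\circ(h)$. Finally, $y_j$ is a free response on $[0,\tau]$, and $y_j(2\tau)$ exceeds the continuation of that response by $m_j\phi_j(\tau)$. The reading cancels free responses by Lemma~\ref{lemkernel}, and the noise contributes at most $\epsilon+K\epsilon$.

\subsection{Proof of Theorem~\ref{thmexact}}\label{pfexact}
\emph{Sufficiency.} By \eqref{share}, $z=\sum_jz_j$ is a Luenberger observer, so $z-x\to0$. Each flood has the same number of beats. Hence $t_k\to\infty$ and $t_{k+2}-t_k\to0$. The error of \eqref{esthet} is $e^{\mathbf A(t-t_k)}(z-x)(t_k)$ minus the response to a bounded input over $[t_k,t]$, and both terms tend to zero. The claims on $x-x^\circ$ follow from Lemma~\ref{lembeat}.

\emph{Necessity.} An exact protocol has $\hat x_i-x^\circ\to0$. Take as a reference the run with $x(0)=0$ and $u=0$. A constant command $u_j$ with $B_ju_j\ne0$ gives $x_j^\circ\not\to0$, since otherwise $\dot x_j^\circ$ would tend to $B_ju_j$. It therefore suffices to find an agent that cannot notice this change of command.

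If (C1) fails, there is no path from some $j$ to some $i$. Let $\mathcal P$ consist of $i$ and all agents with a path to $i$. Prescribe the measurements of $\mathcal P$ as in the reference run, and change $u_j$. The agents in $\mathcal P$ move as before and sense only one another. So the prescribed signals are their true measurements, and $\hat x_i$ is unchanged.

If (C2) fails for $j$, prescribe all measurements and change $u_j$. No output changes, so this is again a run, and $\hat x_i$ is unchanged for $i\ne j$.

If (C3) fails, add to the reference run a solution of $\dot\xi=\mathbf A\xi$, $\mathbf C\xi\equiv0$, that does not tend to zero. No estimate changes, which again contradicts exactness.

\subsection{Proofs of Lemmas~\ref{lemgossip}--\ref{lemerror}}\label{pferror}
\emph{Lemma~\ref{lemgossip}.} Work over $\mathbb F_2$. In a standard beat, agent $i$ learns $\sum_ja_{ij}m_j$ modulo $2$. In every beat, let each agent send an independent, uniformly random linear combination of its own bit and the parities received so far. Everything an agent holds is a linear form in the $N$ source bits.

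Fix $\xi\in\mathbb F_2^N\setminus\{0\}$. Say that an agent detects $\xi$ if one of its forms is nonzero at $\xi$, and let $X$ count the agents that do not. Initially $X<N$. If $X>0$, some edge leads from an agent $j$ that detects $\xi$ to an agent $i$ that does not. The form sent by $j$ has a uniform value at $\xi$, independently of the other senders. So $i$ comes to detect $\xi$ with probability $1/2$. The expectation of $2^X\mathbf 1_{X>0}$ is therefore multiplied by at most $3/4$ in each beat.

After $5N$ beats, the probability that some agent misses some $\xi$ is at most $4^N(3/4)^{5N}=(243/256)^N<1$. Hence some choice of coefficients lets every agent determine all source bits. The agents use the lexicographically first such choice.

\emph{Lemma~\ref{lemquant}.} By Lemma~\ref{lemkernel}, multiplication by $e^{As}$ amounts to replacing $w$ by $\int_0^T\Phi_T(s+\sigma,\cdot)w(\sigma)d\sigma$, whose norm is at most $K$. This proves (a).

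The set $\mathcal B_T$ is compact, convex, and symmetric, so it is the unit ball of a norm on its span. Take a maximal subset of $a\mathcal B_T$ with mutual distances greater than $1$ in this norm. The balls of radius $1/2$ around its points are disjoint and lie in $(a+1/2)\mathcal B_T$. Comparing volumes proves (b).

If $e(lT)\in a\mathcal B_T$, then by (a) $e$ stays in $a(K+1)\mathcal B_T$ until the next jump. By (b), one of at most $(2K+3)^n$ fixed vectors returns it to $a\mathcal B_T$. This proves (c).

\emph{Lemma~\ref{lemerror}.} For small $c$ we have $T\asymp T_g$. A unit of time then contains $\gtrsim1/h$ local beats. The number needed is $\lesssim\log(N/\epsilon)\lesssim\log(1/h)$, because $N\le h^{-2}$ and $\epsilon\asymp h^r$. A unit of time also contains $1/T$ slow gossips, of which a constant number is needed. Both requirements are met if $c$ is small.

Put $\eta_\mu=\sum_jH_{\mu j}(x_j-\alpha_j)-\beta_\mu$. From \eqref{meas} and \eqref{filters},
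\begin{equation}\label{eta}
\dot\eta_\mu=F\eta_\mu+L\nu_\mu,
\end{equation}
so $\|\eta_\mu(t)\|\lesssim\epsilon$ for all large $t$. The absolute row sums of $H$ are at most $2N$, and $x(k)=x^\circ(k)$. Hence, for all large $k$,
\begin{equation}\label{sw}
\Big\|s_\mu(k)-\sum\nolimits_jH_{\mu j}w_j(k)\Big\|\le\|\eta_\mu(k)\|+2\epsilon\le c'\epsilon
\end{equation}
with a constant $c'$. Let $\Gamma=(1+\Lambda)c'\epsilon$. By \eqref{wrec} and \eqref{sw}, for all large $k$,
\begin{equation*}
\|\iota_{k+1}\|\le\Lambda\|s_\mu(k)-\hat s_\mu(k)\|+\Gamma.
\end{equation*}
If step $k$ overflows, then $\Gamma<\|\iota_k\|/2$. The right side is then at most $(\Lambda+1/2)\|\iota_k\|$, so $\|\iota_k\|/R_k$ is multiplied by at most $3/4$. If step $k$ does not overflow, the right side is at most $R_k/4+\Gamma\le R_{k+1}$. Thus overflows cease, $R_k$ reaches $2\Gamma$, and eventually $\|s_\mu(k)-\hat s_\mu(k)\|\le\Gamma$. With \eqref{sw}, this yields $\|w_j(k)-\hat w_j(k)\|\lesssim\kappa\epsilon$ for all large $k$.

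By \eqref{esthom},
\begin{multline*}
x_j^\circ(t)-\hat x_{ij}(t)=e^{A(t-k)}\big(w_j(k)-\hat w_j(k)\big)\\
+e^{A(t-t')}e_j(t')+\int_{t'}^te^{A(t-\sigma)}Bu_j(\sigma)d\sigma.
\end{multline*}
Here $t-k<3$, $t-t'<2T$, and $e_j(t')\in\bar u\mathcal B_T$. By \eqref{tayup}, the images under $S$ of the last two terms have norm $\lesssim T^\rho$. The same holds for $x_j-x_j^\circ$ by \eqref{departure}, as no beat is longer than $T$.

\subsection{Proof of Theorem~\ref{thmnoise}}\label{pfnoise}
The upper bounds in \eqref{main} follow from Lemmas~\ref{lemgossip} and \ref{lemerror}, and \eqref{small} follows from \eqref{departure} and \eqref{tayup}. The estimate \eqref{esthom} does not depend on $i$. A central observer can use $\alpha_j+\sum_\mu H^\dagger_{j\mu}\beta_\mu$, whose error is $\sum_\mu H^\dagger_{j\mu}\eta_\mu$. Thus $J_S^{\rm c}\lesssim\kappa\epsilon$ by \eqref{eta}. It remains to prove the lower bounds.

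\emph{Step 1: $J_S^*\ge J_S^{\rm c}\gtrsim\kappa\epsilon$.} In terms of $x-x^\circ$, the closed loop of a protocol starts at zero and is driven by $u$ and the signals $\sum_jH_{\mu j}Cx_j^\circ+\nu_\mu$. These are the data of a central observer. Such an observer can simulate the protocol and output $\hat x_1$, so $J_S^*\ge J_S^{\rm c}$.

Let $Az=\lambda z$ with $z\ne0$ and ${\rm Re}\,\lambda\ge0$. By detectability $Cz\ne0$, and we scale $z$ so that $C\,{\rm Re}\,z\ne0$. Let $\xi$ attain the maximum in \eqref{kappa}, with $|\xi_j|=\kappa$. Put $a=\epsilon/(2\|Cz\|)$ and $u=0$.

If ${\rm Re}\,\lambda=0$, both trajectories $\pm a\,\xi\otimes{\rm Re}(e^{\lambda t}z)$ are consistent with zero measurements. On one of them the error is at least $a\kappa\|S\,{\rm Re}\,z\|$ at arbitrarily large times.

If ${\rm Re}\,\lambda>0$, choose a constant $T_1$ with
\begin{equation}\label{tail}
\|Sz\|\sum\nolimits_{l\ge1}e^{-lT_1{\rm Re}\,\lambda}\le\tfrac12\|S\,{\rm Re}\,z\|,
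\end{equation}
and put $z^{(k)}(t)={\rm Re}(e^{\lambda(t-kT_1)}z)$. For signs $\sigma_k$, consider
\begin{equation*}
x(t)=a\,\xi\otimes\sum\nolimits_{k\ge1}\sigma_kz^{(k)}(t).
\end{equation*}
At time $t$, let the noise cancel the terms with $kT_1\ge t$. The series in \eqref{tail} is at most $1/2$, so this noise satisfies \eqref{meas}. The estimate at time $kT_1$ then depends only on $\sigma_1,\dots,\sigma_{k-1}$. Choose $\sigma_k$ so that the estimate of $Sx_j(kT_1)$ is at least $a\kappa\|S\,{\rm Re}\,z\|$ away from the contribution of the first $k$ terms. By \eqref{tail}, later terms remove at most half of this error. This proves \eqref{central}.

\emph{Step 2: Accuracy requires information.}

\begin{lemma}\label{lemfano}
Let $W_1,W_2,\dots$ be independent and uniform on $\{\pm1\}^M$. Consider a random run in which $x^\circ$ is a function of these words. Suppose that whenever two sequences first differ in the $k$th word, their values of $Sx_j^\circ(kT)$ are at least $2\Delta$ apart for some $j$. Suppose also that the data of agent $i$ on $[0,kT]$ are a function of a finite-valued variable $Y_k$. If $J_S<\Delta$, then
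\begin{equation*}
\liminf_{k\to\infty}\tfrac1k\,\mathsf I(W_1,\dots,W_k;Y_k)\ge M\ln2.
\end{equation*}
\end{lemma}
To see this, let $\mathcal E_m$ be the event that $\|S(\hat x_{ij}-x_j^\circ)(kT)\|<\Delta$ for all $j$ and all $k>m$. As $J_S<\Delta$, we have $\Pr(\mathcal E_m)\to1$. Two outcomes in $\mathcal E_m$ with the same $Y_k$ cannot first differ in a word whose index lies in $(m,k]$. On $\mathcal E_m$, the first $m$ words and $Y_k$ therefore determine the first $k$ words. The entropy of these $k$ words given $Y_k$ is thus at most
\begin{equation*}
\big[1+mM+(1-\Pr(\mathcal E_m))kM\big]\ln2.
\end{equation*}
Divide by $k$, let $k\to\infty$, and then let $m\to\infty$.

We use the lemma mainly with the following \emph{random commands}. Let $x(0)=0$ and $u_i=0$. For $j\ne i$, let $u_j=W_{kj}\bar ug$ on $[(k-1)T,kT)$. Then $M=N-1$, and by \eqref{taylow} we may take $\Delta\asymp T^\rho$ when $T\le c$.

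\emph{Step 3: Noise limits information.} Let $d_i=d$. For a row $\mu$ of agent $i$, the signal $\sum_jH_{\mu j}x_j$ starts at zero. It obeys the agent dynamics with an input of norm at most $4d\bar u$. Apply Lemma~\ref{lemquant}(c) to this input with period $\theta$, and prescribe
\begin{equation*}
\zeta_\mu(t)=C\sum\nolimits_{0<l\theta\le t}e^{A(t-l\theta)}q_l.
\end{equation*}
The other agents get no noise. On each period, $\zeta_\mu$ depends only on earlier inputs, so well-posedness defines the solution period by period. The implied noise is $-Ce(t)$, whose norm is $\lesssim d\theta^r$ by \eqref{tayup}. For a suitable $\theta\asymp(\epsilon/d)^{1/r}$ with $\theta\le1$, the solution is therefore a run.

Agent $i$ owns at most two rows, so its data up to time $t$ are described by $2bt/\theta$ bits. Use random commands with $T=(N-1)\theta/(4b)$, which is small if $c_0$ is. Then $Y_k$ has at most $(N-1)k/2$ bits. Lemma~\ref{lemfano} forces
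\begin{equation*}
J_S\ge\Delta\gtrsim\big(N(\epsilon/d)^{1/r}\big)^\rho.
\end{equation*}
Together with Step 1, this proves \eqref{main}.

\subsection{Proof of Theorem~\ref{thmcomplete}}\label{pfcomplete}
\emph{Upper bound.} Let $k\le N$ be a power of two. By \eqref{reading} and \eqref{taylow}, a beat of length $\asymp(\epsilon/\sqrt k)^{1/r}$ gives agent $i$ the number $Nm_i-\sum_jm_j$, and hence $\sum_jm_j$, with error less than $\sqrt k/4$. Use $\lceil10k\ln(eN/k)\rceil$ such beats. In each of them, agent $j$ sends its bit multiplied by a preassigned sign $\sigma_j$.

Let $\xi\in\{0,\pm1\}^N$ be the difference of two bit vectors, with between $k$ and $2k$ nonzero entries. For independent random signs, $\mathbb E(\sigma^\top\xi)^4\le3\|\xi\|^4$. The Paley--Zygmund inequality then gives
\begin{equation*}
\Pr\big(|\sigma^\top\xi|\ge\sqrt k/2\big)\ge3/16.
\end{equation*}
A beat with such signs distinguishes the two vectors. There are at most $(eN/k)^{2k}$ vectors $\xi$, and $(13/16)^{10}<e^{-2}$. So some choice of signs distinguishes all these pairs. Running through $k=1,2,4,\dots$ gives a gossip of duration
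\begin{equation*}
\lesssim\epsilon^{1/r}\sum\nolimits_kk^{1-\frac1{2r}}\ln(eN/k)\lesssim\big(N^{r-1/2}\epsilon\big)^{1/r}.
\end{equation*}
We can take $T_g$ of this order with $T_g\ge\sqrt Nh$. If $\|H\xi\|_\infty\le1$, all entries of $\xi$ are within $1/N$ of their mean, so $\kappa\le2$. Lemma~\ref{lemerror} gives the upper bounds.

\emph{Lower bound.} Use the random commands of Section~\ref{pfnoise} with $i=1$, and let $\Sigma=\sum_jx_j$. We construct a random transcript that determines $C\Sigma$ up to the noise level, yet carries little information.

Divide time into blocks of length $\Theta\le1$. Divide each block into $N'$ equal steps, where $N'\in[N,2N)$ is a power of two. In a block with step boundaries $t_0,\dots,t_{N'}$, put
\begin{equation*}
\xi_{jk}=\int_{t_{k-1}}^{t_k}e^{-A(\sigma-t_0)}Bv_j(\sigma)d\sigma,
\end{equation*}
so that
\begin{equation}\label{Sigma}
\Sigma(t_k)=e^{A(t_k-t_0)}\Big(\Sigma(t_0)+\sum\nolimits_{k'\le k}\sum\nolimits_j\xi_{jk'}\Big).
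\end{equation}
Lemma~\ref{lemkernel} with $\ell=\Theta$ gives $\xi_{jk}\in(2K\bar u/N')\mathcal B_\Theta$. Choose in $\mathcal B_\Theta$ a basis of its span with maximal volume. By Cramer's rule, all points of $\mathcal B_\Theta$ have coordinates in $[-1,1]$. Multiply the basis by $4K\bar u$. Each coordinate of $\sum_j\xi_{jk}$ is then a sum $X=\sum_jX_j$ with $|X_j|\le1/(2N)$.

The transcript has three kinds of entries.
\begin{enumerate}
\item[(i)] After each step, for each coordinate, it records a fresh random sign $Z$ with conditional mean $X$.
\item[(ii)] For $0\le m\le\log_2N'$, split the block into $2^m$ equal parts. After each part, for each coordinate, sum $X-Z$ over the part and divide by $\sqrt{N'}2^{-m/4}$. The transcript records the nearest integer $Q$.
\item[(iii)] After each block, it records a constant number of further bits, specified next.
\end{enumerate}

An initial segment of a block is a disjoint union of parts, at most one for each $m$. Since $\sum_m2^{-m/4}<\infty$, entries (i) and (ii) determine the double sum in \eqref{Sigma} up to a vector in $c\sqrt N\mathcal B_\Theta$. Suppose that the transcript determines $\Sigma(t_0)$ up to a vector in $\sqrt N\mathcal B_\Theta$, as it does at time zero. By Lemma~\ref{lemquant}(a), it then yields at time $t_k$ an estimate $\hat\Sigma_k$ with
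\begin{equation*}
\Sigma(t_k)-\hat\Sigma_k\in c\sqrt N\mathcal B_\Theta.
\end{equation*}
By Lemma~\ref{lemquant}(b), entry (iii) can restore the hypothesis for the next block.

On $[t_k,t_{k+1})$, prescribe
\begin{equation*}
\zeta_j(t)=Ce^{A(t-t_k)}\big(Nx_j(t_k)-\hat\Sigma_k\big),
\end{equation*}
and prescribe $Ce^{A(t-t_k)}x_j(t_k)$ as the second measurement of an anchor $j$. By \eqref{tayup}, the implied noise has norm
\begin{equation*}
\lesssim N(\Theta/N')^r+\sqrt N\Theta^r\lesssim\sqrt N\Theta^r.
\end{equation*}
For a suitable $\Theta\asymp(\epsilon/\sqrt N)^{1/r}$, every outcome is therefore a run. By induction, the data and the motion of agent $j$ during a step are functions of $u_j$ and the earlier transcript. In particular, so is $X_j$, and the data of agent $1$ are a function of the transcript alone.

It remains to bound $\mathsf I=\mathsf I(u;Y)$, where $Y$ is the transcript of the first $P$ blocks. For each coordinate, the terms $X-Z$ are martingale differences bounded by $2$. For integers $a\ge1$, Azuma's inequality gives
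\begin{equation*}
\Pr(|Q|\ge a)\le2\exp\big(-(a-\tfrac12)^22^{m/2}/8\big).
\end{equation*}
An entry of level $m$ thus has entropy $\lesssim4^{-m}$, and a block has at most $n2^m$ of them. Entries (ii) and (iii) therefore contribute at most $cP$ to $\mathsf I$.

For a sign $Z$, let $\mathcal F$ be the preceding transcript and $\bar X=\mathbb E[X|\mathcal F]$. Let $V$ be the sum of $\mathbb E(X-\bar X)^2$ over the at most $2nNP$ signs. Relative entropy is bounded by the $\chi^2$ divergence, and $|\bar X|\le1/2$. Hence
\begin{equation*}
\mathsf I(u;Z|\mathcal F)\le\mathbb E\frac{(X-\bar X)^2}{1-\bar X^2}\le2\,\mathbb E(X-\bar X)^2,
\end{equation*}
and the chain rule gives
\begin{equation}\label{Iup}
\mathsf I\le2V+cP.
\end{equation}
On the other hand, $X_j$ is a function of $(u_j,\mathcal F)$. By Pinsker's inequality,
\begin{align*}
\mathbb E(X-\bar X)^2&=\sum\nolimits_j\mathbb E\big[\big(\mathbb E[X|u_j,\mathcal F]-\bar X\big)X_j\big]\\
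&\le\frac1{2N}\sum\nolimits_j\sqrt{2\,\mathsf I(u_j;Z|\mathcal F)}.
\end{align*}
The commands are independent, so $\sum_j\mathsf I(u_j;Y)\le\mathsf I$. The sum of $\mathsf I(u_j;Z|\mathcal F)$ over all agents and signs is therefore at most $\mathsf I$. This sum has at most $2nN^2P$ terms, and the Cauchy--Schwarz inequality gives $V\le\sqrt{nP\,\mathsf I}$. With \eqref{Iup}, we obtain $\mathsf I\lesssim P$.

The transcript thus conveys at most $c/\Theta$ nats per unit of time. Take $T$ to be a sufficiently small constant multiple of $(N-1)\Theta$. Lemma~\ref{lemfano} then forces $J_S\gtrsim(N\Theta)^\rho\asymp(N^{r-1/2}\epsilon)^{\rho/r}$.

\subsection{Proof of Theorem~\ref{thmnash}}\label{pfnash}
In both protocols, the estimate during a flood or frame depends only on data from before it. So the loop is well defined, and it produces bounded commands, to which the worst-case guarantees apply. Write the common estimate as $x^\circ+\varepsilon$. Fix $J>J_I$ with $\bar u>3J+\max_i{\rm diam}\,\Omega_i$. For large $t$ we have $\|\varepsilon_j\|\le J$ for all $j$, and
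\begin{equation*}
\dot x_i^\circ=\lambda_i(t)\big(\Psi_i(x^\circ+\varepsilon)-x_i^\circ-\varepsilon_i\big),\quad0<\lambda_i\le1.
\end{equation*}
As $\Psi_i\in\Omega_i$, the distance $\varrho_i$ from $x_i^\circ$ to $\Omega_i$ satisfies $\dot\varrho_i\le-\lambda_i(\varrho_i-J)$ when it is positive. Hence $x_i^\circ$ is bounded, $\lambda_i$ is bounded away from zero, and eventually $\varrho_i\le2J$. From then on the saturation is inactive, and almost everywhere
\begin{equation*}
\tfrac{d}{dt}\|x^\circ-x^*\|\le-(1-\omega)\|x^\circ-x^*\|+2\sqrt NJ.
\end{equation*}
Also $\|x-x^\circ\|\le\sqrt NJ$ for large $t$. Letting $J\downarrow J_I$ completes the proof.

\subsection{Proofs of Corollary~\ref{corlattice} and Theorem~\ref{thmlimits}}\label{pflimits}
\emph{Corollary~\ref{corlattice}.} Let $\xi$ be an eigenvector of $\mathcal L$ for its smallest positive eigenvalue $\lambda_2$. Subtract the anchor's entry from all entries to obtain $\xi'$. Since $\xi$ has zero mean, $\|\xi'\|_\infty\ge\|\xi\|_\infty/2$. Also $\|H\xi'\|_\infty=\lambda_2\|\xi\|_\infty$. Thus $\kappa\ge1/(2\lambda_2)$. Planar graphs have $\lambda_2\le8\max_id_i/N$ \cite{Spielman2007}, so (b) follows from Theorem~\ref{thmnoise}.

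On the lattice, $\lambda_2\le4\pi^2/\ell^2$. For an upper bound on $\kappa$, start two random walks with generator $-\mathcal L$ at nodes $i$ and $j$. In each coordinate, let them move independently until they agree, and together afterwards. Each coordinate needs an expected time of at most $\ell^2/16$. By Dynkin's formula,
\begin{equation*}
|\xi_i-\xi_j|\le(D\ell^2/8)\|\mathcal L\xi\|_\infty
\end{equation*}
for every vector $\xi$. Hence $\kappa\le1+D\ell^2/8$, so $\kappa$ has order $N^{2/D}$. As $d=2D$, (a) follows from \eqref{central} and \eqref{mainy}.

\emph{Theorem~\ref{thmlimits}(a).} Let $x(0)=0$. Give agent $j$ a random command as in Section~\ref{pfnoise}, with $T$ a small constant, and give the others zero commands. Prescribe zero measurements for agent $i$. The implied noise is continuous and starts at zero. Up to any time before which it satisfies \eqref{meas}, the solution agrees with a run, so the hypothesis bounds the noise by $2d_i\cdot\epsilon/(3d_i)<\epsilon$. The noise therefore never reaches $\epsilon$. Lemma~\ref{lemfano}, with $M=1$ and $Y_k$ constant, gives $J_S\gtrsim T^\rho\gtrsim1$.

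\emph{Theorem~\ref{thmlimits}(b).} Let $d_i=d$ and $u=0$. Take $z^{(k)}$ and $T_1$ from Step~1 of Section~\ref{pfnoise}, for an eigenvalue with positive real part. Let agent $i$ and its neighbors start at zero. For the other $M=N-1-d$ agents and any $a>0$, let
\begin{equation*}
x_j^\circ=a\sum\nolimits_{k\ge1}W_{kj}z^{(k)}.
\end{equation*}
By \eqref{tail}, Lemma~\ref{lemfano} applies with $T=T_1$ and $\Delta=a\|S\,{\rm Re}\,z\|/2$. The noise of Step~3 limits $Y_k$ to $2bkT_1/\theta$ bits. If $M>2bT_1/\theta$, then $J_S\ge\Delta$ for every $a$, so $J_S=\infty$. Since $1/\theta\asymp(d/\epsilon)^{1/r}$, this proves the claim.

\end{document}
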